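# The Limits of Noisy Rankings in Social Computing: Lower Bounds for Implementing Optimal Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many online forums reward the best contribution to each question. Ghosh and Hummel showed that when agents choose both entry and effort, such a mechanism cannot implement the designer's optimal outcome if it ranks perfectly, but sometimes can if it ranks with noise. We ask how far noise can go. Throughout, rewards are nonnegative, a winner must be named, and the reward for rating is fixed.

Let $r$ be the ratio between the costs of a full-effort and a minimal contribution, counting forgone rating rewards. We show that no ranking rule implements the optimal outcome if $r>\Pr(N\ge1)/\Pr(N=1)$, where $N$ is the number of contributions in that outcome. Below this threshold, we give an explicit lower bound on the probability of naming the wrong winner, valid for every monotone rule. For smooth costs and qualities and $n$ agents, a rule that treats a band of qualities as tied matches both bounds up to factors $1+O(1/n)$. Under a hazard rate condition, adding independent noise to qualities is wasteful: it needs an error probability linear in $r-1$, where a quadratic one suffices. Finally, noise does not improve the worst case. With no rating reward, smooth primitives and single crossing, the fraction of the optimum that can be guaranteed for all nonnegative objectives tends to $1/r$ as $n\to\infty$, and perfect ranking attains it.

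## 1 Introduction

A question-and-answer site typically gives a large reward to the answer judged best and a small one to the others. The rewards are virtual points that cost the site nothing, so the site might hope to obtain exactly the behavior it wants. In the model of Ghosh and Hummel [11], the best symmetric behavior is simple: agents above some ability threshold contribute with full effort, and the rest stay out.

Ghosh and Hummel prove that this behavior is never an equilibrium under perfect ranking, because the weakest contributor gains nothing from her effort. They also prove that it can be an equilibrium under noisy ranking, if costs grow slowly enough. Their condition is strong. With $n$ agents, it forces full effort to cost at most $1+1/n$ times as much as minimal effort (see §3.3).

Can a well chosen ranking rule remove this condition? When some rule works, how often must it name the wrong winner? The second question matters because readers rely on the answer that the site labels as best.

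**Our Contributions.** We answer both questions for the mechanisms of [11], which always name a winner and pay nonnegative rewards. Let $r$ be the cost ratio described in the abstract. Let $x$ be the fraction of agents who should stay out, and let $\lambda=n(1-x)$ be the desired expected number of contributions.

Our main result (§3) is a lower bound for all ranking rules that are monotone in an agent's own quality. Define
$$M(t)=\frac{t^n-x^n}{n(t-x)}.$$
The optimal outcome can be implemented only if $rx^{n-1}\le M(1)$, and every implementation names the wrong winner with probability at least
$$n\int_x^1\big(rx^{n-1}-M(t)\big)^+dt .$$
For smooth costs and qualities, we construct a rule that attains both bounds with $r-1$ replaced by $(1+O(1/n))(r-1)$. For large $n$, the tolerable cost ratio therefore rises from $1+1/n$ to about $(\exp(\lambda)-1)/\lambda$, and no further. A designer who wants one answer on average, and does not reward rating, cannot be helped by any noise once full effort costs 72% more than minimal effort. The lower bound also covers outcomes with excess entry. Under single crossing it is matched there too, which gives the tradeoff between ranking errors and unwanted contributions.

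We next study the form of noise suggested in [11], which adds an independent random term to each quality (§4). If qualities have a nondecreasing hazard rate, such a rule must err with probability at least $\frac\lambda2(r-1)x^{n-1}$. With many agents this is at least about $\lambda/(2(r-1))$ times the optimum. For smooth primitives, no rating reward and fixed $\lambda$, the bound is tight within a factor of two as $n\to\infty$.

Finally, we ask what noise is worth when exact implementation is not required (§5). Suppose rating is not rewarded. We give a nonnegative objective for which no rank-order mechanism, under any ranking and in any equilibrium, obtains much more than a $\max\{1/r,1/n\}$ fraction of the optimum. With smooth primitives and single crossing, perfect ranking already has an equilibrium that obtains a $(1-O(1/n))/r$ fraction for every nonnegative objective.

### 1.1 Related Work

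The closest work is [11], whose Theorems 4.3 and 4.4 we make quantitative. That imprecise evaluation can raise effort is an old observation [3]. It has been developed for tournaments by Drugov and Ryvkin [4] and by Morgan, Tumlinson and Várdy [17]. Letina, Liu and Netzer [14] optimize over contest success functions, and Fu, Jiao and Lu [8] choose the accuracy of a Tullock contest with costly entry. These papers concern the effort that noise elicits. We fix the desired behavior of privately informed agents and ask for the least probability of error that supports it. Entry with private abilities is also studied by Ghosh and McAfee [13] and, with fixed qualities, by Ghosh and Kleinberg [12].

Several of our tools are borrowed. Coarse grades as an incentive appear in Dubey and Geanakoplos [6]. Li and Qiu [15] pool intervals of types to save wasteful effort, and Whitmeyer [18] pools the lowest types for a similar purpose. A jump to maximal effort supported by ties is familiar from contests with bid caps [2, 9]. The differential equation in §3.2 is the standard one for all-pay contests [16].

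The feasibility half of our lower bound is an instance of the easy direction of Border's theorem [1]; see [10] for its majorization form. Border's inequalities constrain interim winning probabilities, which do not determine how often the best contribution loses. We combine them with monotonicity in each realized profile to bound that probability. To our knowledge, this bound, its tightness, and the results of §4 and §5 are new.

## 2 Model

We use the endogenous effort model of [11]. There are $n\ge2$ agents with independent private abilities. We measure ability by its quantile, so that it is uniform on $[0,1]$. An agent of ability $a$ who contributes with effort $e\in[0,1]$ produces quality $q(a,e)$ at cost $c(e)$. Both functions are continuous and strictly increasing in each argument. We write $c_0=c(0)>0$ and $c_1=c(1)$.

An agent who does not contribute may rate the contributions of others. She then earns a fixed net amount $\rho_0\ge0$ if anyone contributes, and nothing otherwise. A site without rating has $\rho_0=0$.

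**Mechanisms.** The best contribution mechanism $\mathcal M_B(p_B,p_C)$ pays $p_B$ to the winner and $p_C\in[0,p_B)$ to every other contributor. The winner is chosen by a *ranking rule*. This is an anonymous, possibly random, map that selects exactly one winner from each nonempty list of qualities. We assume:

1. An agent's probability of winning is nondecreasing in her own quality.

Our lower bounds need nothing more. The rules that we construct also satisfy the remaining requirements of [11], and we call such rules *admissible*:

2. Adding a rival never raises an agent's probability of winning.
3. At any given own quality, this probability is continuous in own quality for almost every vector of rival qualities.

We sometimes allow general *rank-order mechanisms*. These have prizes $p_1\ge\dots\ge p_n\ge0$. When $m$ agents contribute, they receive $p_1,\dots,p_m$ in an order that may be determined in any way.

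**Mechanism Designer's Objective.** The designer's utility $V(m,q^1,\dots,q^m)$ depends on the number of contributions and their qualities. For each $m$ it is continuous and nondecreasing in the qualities. Let $\sigma_x$ be the strategy of contributing with effort 1 if $a>x$ and staying out otherwise.

By [11, Theorem 4.2], some $\sigma_x$ with $x\in[0,1]$ maximizes $E[V]$ among symmetric strategies. We denote the maximum by $\mathrm{OPT}(V)$. Every interior threshold can arise: $\sigma_x$ is the essentially unique optimum for $V=\sum_j(q^j-q(x,1))$.

**Solution Concept.** We use Bayes–Nash equilibrium. The following definition covers exact implementation as well as implementation with excess entry.

**Definition 2.1.** *Let $0<z\le x<1$. A $(z,x)$-equilibrium is a symmetric equilibrium in which abilities below $z$ stay out, abilities above $z$ contribute, and abilities above $x$ exert effort 1. A mechanism implements $\sigma_x$ if it has an $(x,x)$-equilibrium. The error $\varepsilon$ of an equilibrium is the probability that the winner has strictly lower quality than some other contribution.*

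In a $(z,x)$-equilibrium, staying out is worth $\rho=\rho_0(1-z^{n-1})$. The *cost ratio* is
$$r=\frac{c_1+\rho}{c_0+\rho}>1 .$$
We write $W(y)$ for the probability that a contribution of quality $y$ wins when the other agents follow the strategy under consideration.

Under $\sigma_x$, the number of contributors is $N\sim\mathrm{Bin}(n,1-x)$, with mean $\lambda=n(1-x)$. The number of rivals that a given agent faces is $K\sim\mathrm{Bin}(n-1,1-x)$. We will use the identity
$$j\Pr(N=j)=\lambda\Pr(K=j-1).\tag{1}$$

**Regularity.** Our constructions require some smoothness. We call $(q,c)$ *regular* if both functions are continuously differentiable, $q_a>0$, $q_e>0$, and $c'>0$ on $(0,1]$.

For a quality $y\in[q(a,0),q(a,1)]$, let $C(a,y)$ be the cost to ability $a$ of producing $y$. Then $C_y=c'/q_e$ and $C_a=-\ell$, where $\ell(a,e)=c'(e)q_a/q_e\ge0$. Put
$$L=\max_{a,e}\ell(a,e),\qquad \kappa=\frac{L}{(n-1)(c_0+\rho)},\qquad r_\kappa=1+\frac{r-1}{1-\kappa}\quad(\text{when }\kappa<1).$$
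For fixed $(q,c)$ we have $\kappa=O(1/n)$, uniformly in $z$ and $x$.

We say that *single crossing* holds if $C_y(a,y)$ is nonincreasing in $a$. An example is $q=a+e$ with $c$ convex.

## 3 Optimal Noise

Fix $x\in(0,1)$. For $t\in[x,1]$ and $w\ge0$, define
$$M(t)=\frac1n\sum_{j=0}^{n-1}t^jx^{n-1-j},\qquad \Phi(w)=n\int_x^1(w-M(t))^+\,dt .$$
The function $M$ is strictly increasing and convex, with $M(x)=x^{n-1}$. For $t>x$,
$$M(t)=\frac{t^n-x^n}{n(t-x)}=\sum_{k=0}^{n-1}\binom{n-1}{k}\frac{(t-x)^kx^{n-1-k}}{k+1}.\tag{2}$$
So $M(t)$ is the probability that no rival has ability above $t$ and that a given agent wins a fair lottery against the rivals with abilities in $(x,t]$.

### 3.1 Lower Bound

The argument starts from the fact that a lone contributor always wins. The prize must be small enough that weak agents are not tempted by this chance. It must also be large enough to repay full effort.

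**Theorem 3.1** (Lower Bound). *For any rewards and any ranking rule, a $(z,x)$-equilibrium of $\mathcal M_B(p_B,p_C)$ satisfies*
$$rz^{n-1}\le M(1)\qquad\text{and}\qquad \varepsilon\ge\Phi(rz^{n-1}).$$

*Proof.* Let $\Delta=p_B-p_C>0$. An agent who contributes with zero effort wins at least when nobody else contributes. Since abilities below $z$ stay out,
$$p_C+\Delta z^{n-1}\le c_0+\rho .$$
Since abilities above $x$ contribute with full effort, almost every $s>x$ satisfies
$$p_C+\Delta W(q(s,1))\ge c_1+\rho=r(c_0+\rho)\ge r(p_C+\Delta z^{n-1}).$$
Because $r>1$ and $p_C\ge0$, this gives
$$W(q(s,1))\ge rz^{n-1}.\tag{3}$$

For $x<s\le t\le1$, let $G(s,t)$ be the probability that a contribution of quality $q(s,1)$ wins *and* some rival has ability above $t$. The second event does not depend on $s$. The rule is monotone against every fixed list of rivals, so $G(s,t)\le G(t,t)$.

For each agent $i$, consider the event that $i$ has ability in $(x,t]$, that $i$ wins, and that nobody has ability above $t$. These $n$ events are disjoint. Each implies that the highest ability lies in $(x,t]$. Hence
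$$n\int_x^t\big[W(q(s,1))-G(s,t)\big]\,ds\le t^n-x^n .$$
Dividing by $n(t-x)$ and using (3), we obtain
$$G(t,t)\ge rz^{n-1}-M(t).$$
Since $G(1,1)=0$, the first claim follows.

If an agent of ability $t>x$ wins while a rival has higher ability, that rival has produced a strictly higher quality. Therefore $\varepsilon\ge n\int_x^1G(t,t)\,dt$. Together with $G\ge0$, this gives the second claim. □

For $z=x$, the first inequality says that $r\le r^*$, where
$$r^*=\frac{M(1)}{x^{n-1}}=\frac{1-x^n}{n(1-x)x^{n-1}}=\frac{\Pr(N\ge1)}{\Pr(N=1)} .$$
In words, at most a $1/r$ fraction of the answered questions may receive only one answer. Additional prizes do not relax this requirement.

**Proposition 3.1** (General Mechanisms). *If $r>r^*$, no rank-order mechanism implements $\sigma_x$.*

*Proof.* Suppose one does. A contributor with $K$ rivals receives at least $p_{K+1}$, and low abilities stay out. So $\sum_jp_j\Pr(K=j-1)\le c_0+\rho$, and by (1),
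$$\sum_jjp_j\Pr(N=j)\le\lambda(c_0+\rho).$$
Each contributor expects at least $c_1+\rho$ points. The expected total payout therefore satisfies
$$\sum_jp_j\Pr(N\ge j)\ge\lambda(c_1+\rho).$$
The ratio $\Pr(N=j+1)/\Pr(N=j)$ is decreasing in $j$, so $\Pr(N\ge j)/\Pr(N=j)$ is nonincreasing in $j$. Thus $\Pr(N\ge j)\le r^*\Pr(N=j)$ for all $j\ge1$. The two displays now give $r\le r^*$. □

### 3.2 A Matching Construction

The proof of Theorem 3.1 suggests placing the errors among the weakest full-effort contributions. We will do this by treating a band of qualities as tied. We first record a condition under which full effort by one ability implies full effort by all higher abilities.

**Lemma 3.1.** *Let $(q,c)$ be regular, and let $R(y)$ be the expected reward for quality $y$. Suppose that effort 1 is optimal for a contributor of ability $v$, and that*
$$R(q(a,1))-R(q(s,1))\ge L(a-s)\qquad\text{for all } v\le s\le a\le 1 .$$
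*Then effort 1 is optimal for every contributor of ability $a>v$.*

*Proof.* Put $U(s)=R(q(s,1))-c_1$, and let $y$ be feasible for $a$. If $y\ge q(v,1)$, choose $s\in[v,a]$ with $q(s,1)=y$. Otherwise let $s=v$. In both cases $y$ is feasible for every ability in $[s,a]$, and $R(y)-C(s,y)\le U(s)$. Since $|C_a|\le L$,
$$R(y)-C(a,y)\le U(s)+L(a-s)\le U(a).\qquad\square$$

**Theorem 3.2** (Construction). *Let $(q,c)$ be regular, with $\kappa<1$ and $r_\kappa z^{n-1}<M(1)$. If $z<x$, assume also single crossing. Put $p=(c_0+\rho)/z^{n-1}$. Then there is an admissible ranking rule under which $\mathcal M_B(p,0)$ has a $(z,x)$-equilibrium with*
$$\varepsilon\le\Phi(r_\kappa z^{n-1}).$$
*If $r_\kappa z^{n-1}\le x^{n-1}$, the rule can be taken to be perfect ranking.*

*Proof.* For $a\ge z$ we have $p(n-1)a^{n-2}\ge(n-1)(c_0+\rho)$, and so
$$L\le\kappa\,p(n-1)a^{n-2}.\tag{4}$$

*Strategies.* Let $h$ solve
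$$h(z)=c_0,\qquad h'(a)=p(n-1)a^{n-2}-\ell\big(a,c^{-1}(h(a))\big)$$
on $[z,x]$, with $c^{-1}$ extended by constants outside $[c_0,c_1]$. The right side is bounded and continuous, so a solution exists by Peano's theorem. By (4),
$$h'(a)\ge(1-\kappa)p(n-1)a^{n-2}>0.\tag{5}$$

Let $v$ be the point of $[z,x]$ at which $h$ reaches $c_1$, or $v=x$ if there is none. Abilities $a\in[z,v]$ exert effort $e(a)=c^{-1}(h(a))$ and produce quality $Y(a)=q(a,e(a))$. Higher abilities exert effort 1, and lower abilities stay out. Quality is then strictly increasing in ability. Differentiating $C(a,Y(a))=h(a)$ on $(z,v)$ gives
$$C_y(a,Y(a))\,Y'(a)=p(n-1)a^{n-2}.\tag{6}$$

*The ranking rule.* Let $g=c_1-h(v)$. If $g=0$, we rank perfectly, breaking ties uniformly.

Suppose that $g>0$, so that $v=x$. Put
$$w=x^{n-1}+\frac{g}{(1-\kappa)p}.$$
Integrating (5) gives $g\le c_1-c_0-(1-\kappa)p(x^{n-1}-z^{n-1})$. Hence
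$$x^{n-1}<w\le z^{n-1}+\frac{c_1-c_0}{(1-\kappa)p}=r_\kappa z^{n-1}<M(1).$$
In particular, $g>0$ is impossible when $r_\kappa z^{n-1}\le x^{n-1}$.

Choose $\eta>0$ so small that $[w-\eta,w+\eta]\subset(x^{n-1},M(1))$ and $(1-\kappa)\Phi(w+\eta)\le\Phi(w)$. This is possible because $\kappa>0$, $\Phi(w)>0$, and $\Phi$ is continuous. Independently draw

- an effort $A$ such that $c(A)$ is uniform on $[h(x),c_1]$;
- an ability $B$ such that $M(B)$ is uniform on $[w-\eta,w+\eta]$.

With probability $\kappa$, the rule ranks perfectly. With probability $1-\kappa$, it treats all qualities in the band $[q(x,A),\,q(B,1)]$ as equal, and otherwise ranks by quality. Ties are broken uniformly. Agents do not observe these draws.

For each realization, the rule ranks by a nondecreasing function of quality, so requirements 1 and 2 hold. The endpoints of the band are atomless. By bounded convergence, an agent's probability of winning is therefore continuous at any own quality that differs from all rival qualities. So the rule is admissible.

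*Rewards.* Let $R=pW$. We claim that in both cases:

(a) $R(Y(s))=ps^{n-1}$ for $s\in[z,v]$.

(b) $R(q(v,e))-c(e)$ is constant for $e\in[e(v),1]$.

(c) $R(q(a,1))-R(q(s,1))\ge L(a-s)$ for $v\le s\le a\le1$.

Fact (a) holds because $Y(s)$ lies below the band almost surely, if there is a band. It thus wins exactly when all rivals have ability below $s$.

Fact (b) is trivial if $g=0$. If $g>0$, the quality $q(x,e)$ wins with probability $M(B)$ when it lies in the band, by (2). Otherwise it wins with probability $x^{n-1}$. Since $E[M(B)]=w$,
$$R(q(x,e))=px^{n-1}+(1-\kappa)p\,\frac{c(e)-h(x)}{g}\,(w-x^{n-1})=px^{n-1}+c(e)-h(x).$$

For (c), note that under perfect ranking the quality $q(s,1)$ wins with probability $s^{n-1}$. Under the band, it wins with probability $M(B)$ if $s\le B$ and $s^{n-1}$ if $s>B$. This is nondecreasing in $s$, because $M(B)\le B^{n-1}$. So the left side of (c) is at least $\kappa p(a^{n-1}-s^{n-1})$, and (4) gives the claim.

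*Best responses.* Let $a\in[z,v]$. Her feasible qualities lie in $[Y(z),q(v,1)]$. For $y=Y(s)$ with $s\in(z,v)$, fact (a) and (6) show that her payoff has derivative in $s$ equal to
$$\big[C_y(s,y)-C_y(a,y)\big]\,Y'(s).$$
By single crossing, this is nonnegative for $s<a$ and nonpositive for $s>a$. For $y\in[Y(v),q(v,1)]$, fact (b) shows that her payoff is a constant plus $C(v,y)-C(a,y)$. This is nonincreasing in $y$, again by single crossing. Hence $Y(a)$ is optimal. When $z=x$, only $a=v$ arises and (b) alone suffices, so single crossing is not needed.

By (b), effort 1 is also optimal for ability $v$. Lemma 3.1 and (c) then show that it is optimal for all higher abilities.

The best payoff from contributing is nondecreasing in ability, since $R$ is nondecreasing. At ability $z$ it equals $pz^{n-1}-c_0=\rho$. So the entry decisions are optimal as well.

*Error.* Under perfect ranking there is no error. Under the band with $B=b$, only an ability $t\in(x,b]$ can win in error. She wins with probability $M(b)$. By (2), she wins while being the best contributor with probability $M(t)$. The error is therefore
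$$n\int_x^b(M(b)-M(t))\,dt=\Phi(M(b)).$$
Overall, $\varepsilon\le(1-\kappa)\Phi(w+\eta)\le\Phi(w)\le\Phi(r_\kappa z^{n-1})$. □

Each part of the rule has one job. The upper end of the band gives the weakest full-effort contributor enough chance of winning to repay her cost. The random lower end removes that chance gradually if she shirks. The occasional perfect ranking keeps stronger agents from reducing their effort inside the band.

Theorems 3.1 and 3.2 differ only in the replacement of $r$ by $r_\kappa$. Together they describe how the designer can trade errors for entry. At one extreme she admits no unwanted contributors and accepts an error of about $\Phi(rx^{n-1})$. At the other she ranks perfectly and lowers the entry threshold until $z^{n-1}$ is about $x^{n-1}/r$.

### 3.3 Implementability

We now specialize to $z=x$. Let $\varepsilon^*$ be the infimum of the error over all rewards and ranking rules with which $\mathcal M_B$ implements $\sigma_x$.

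**Corollary 3.1.** *If $r>r^*$, then $\sigma_x$ cannot be implemented. If $(q,c)$ is regular, $\kappa<1$ and $r_\kappa<r^*$, then it can be implemented, and*
$$\Phi(rx^{n-1})\le\varepsilon^*\le\frac{\Phi(rx^{n-1})}{(1-\kappa)^2}\le\frac{n}{n-1}\cdot\frac{(r-1)^2x^n}{(1-\kappa)^2}.$$

*Proof.* For $0\le\delta\le M(1)-x^{n-1}$, put $\varphi(\delta)=\Phi(x^{n-1}+\delta)$. Its derivative
$$\varphi'(\delta)=n\big(M^{-1}(x^{n-1}+\delta)-x\big)$$
is concave and vanishes at 0. Within this range, it follows that $\varphi(\theta\delta)\le\theta^2\varphi(\delta)$ for $\theta\ge1$, and that $\varphi(\delta)\le n\delta^2/(2M'(x))$. Here $M'(x)=(n-1)x^{n-2}/2$. Take $\delta=(r-1)x^{n-1}$ and $\theta=1/(1-\kappa)$, and apply Theorems 3.1 and 3.2. □

*Many agents.* Fix a regular $(q,c)$ and $\lambda>0$, and let $\rho_0=0$ and $x=1-\lambda/n$. As $n\to\infty$, we have $\kappa\to0$ and $r^*\to(\exp(\lambda)-1)/\lambda$. If $r$ is above this limit, implementation is impossible for large $n$. If $r$ is below it, the substitution $t=x+s/n$ gives
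$$\varepsilon^*\to\exp(-\lambda)\int_0^\lambda\Big(r-\frac{\exp(s)-1}{s}\Big)^+ds .$$
The limit does not depend on $q$, and it depends on $c$ only through $c_1/c_0$.

*Comparison with the earlier condition.* Let $\pi$ be an agent's probability of winning. Theorem 4.4 of [11] assumes that
$$c'(e)\le q_e\,\frac{\partial\pi}{\partial q}\,(p_B-p_C)(1-x^{n-1})$$
at $p_B=c_0$, for all abilities, efforts and rival qualities. Give all $n-1$ rivals the quality $q(a,1)$ and integrate over $e$. At $e=1$, anonymity gives $\pi=1/n$, so $c_1-c_0\le c_0/n$. That theorem therefore applies only when $r\le1+1/n$. By contrast, $r^*\ge x^{-(n-1)}/n$, which grows exponentially in $n$ for fixed $x$.

## 4 Additive Noise

An *additive rule* selects the contribution with the highest score $q_i+\xi_i$, where the $\xi_i$ are independent draws from a common distribution. Ties are broken uniformly. Such a rule cannot confine its errors to the weakest contributions, and the next result shows what this costs.

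**Theorem 4.1.** *Suppose that the distribution of $q(a,1)$ has a density and a nondecreasing hazard rate. If $\mathcal M_B$ implements $\sigma_x$ with an additive rule, then, whatever the noise distribution,*
$$\varepsilon\ge\frac\lambda2(r-1)x^{n-1}.$$

*Proof.* Let $y_0=q(x,1)$, and let $Q$ be the quality of a random contributor. Let $\omega_k$ be the probability that quality $y_0$ wins against $k$ independent copies of $Q$. The rivals' scores are atomless, so $W$ is continuous, and (3) gives $W(y_0)\ge rx^{n-1}$. Thus
$$\sum_{k\ge1}\Pr(K=k)\,\omega_k\ge(r-1)x^{n-1}.$$

Condition on there being $k+1$ contributions, the lowest of which has quality $y$. The other $k$ qualities exceed $y$ by independent amounts, each distributed as $Q-y$ given $Q>y$. By the hazard rate condition, each amount is stochastically smaller than $Q-y_0$.

Under an additive rule, the probability that the lowest contribution wins depends only on these amounts and is nonincreasing in each. It is therefore at least $\omega_k$ on average. Exchanging noise terms shows that every other contribution is at least as likely to win as the lowest. Since $k$ of the contributions are not the best, the error given $N=k+1$ is at least $k\omega_k$. By (1),
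$$\varepsilon\ge\sum_{k\ge1}\Pr(N=k+1)\,k\,\omega_k=\lambda\sum_{k\ge1}\frac{k}{k+1}\Pr(K=k)\,\omega_k\ge\frac\lambda2(r-1)x^{n-1}.\qquad\square$$

Compare this with Corollary 3.1, where the error is quadratic in $r-1$. For example, take $\lambda=1$, $r=1.2$ and large $n$. The optimal error is about 1.4%, while every additive rule errs more than 3.6% of the time. The ratio between the two grows without bound as $r\to1$.

With many agents, Theorem 4.1 is tight within a factor of two, and additive rules reach the same feasibility threshold as general ones.

**Theorem 4.2.** *Fix a regular $(q,c)$ and $\lambda>0$. Let $\rho_0=0$ and $x=1-\lambda/n$, and suppose that $r<(\exp(\lambda)-1)/\lambda$. For all large $n$, some admissible additive rule implements $\sigma_x$ with*
$$\varepsilon\le\lambda(r-1)x^{n-1}+o(1).$$

*Proof.* Let $\tau=n^{-1/2}$. Each contribution is *boosted* with probability $\eta$, in which case $\xi_i$ is uniform on $[0,\tau]$. Otherwise $\xi_i=0$. This rule is admissible. Put $p_B=p=c_0/x^{n-1}$ and $p_C=0$. Let $y_0=q(x,1)$ and $d=q(1,1)-y_0$. Then $d=O(1/n)$, so $d/\tau\to0$.

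*Choice of $\eta$.* Let $W^1(y)$ be the probability that quality $y$ wins given that it is boosted. This function is $(1/\tau)$-Lipschitz. An unboosted contribution of quality $y_0$ wins only when alone, so
$$W(y_0)=x^{n-1}+\eta\big(W^1(y_0)-x^{n-1}\big).\tag{7}$$
There is exactly one winner whenever someone contributes, so the average of $W(q(a,1))$ over $a\in[x,1]$ is $M(1)$. Hence
$$M(1)\le1-\eta+\eta W^1(y_0)+d/\tau\le1-\eta+W(y_0)+d/\tau.\tag{8}$$

By hypothesis, $M(1)-rx^{n-1}$ has a positive limit. Now $W(y_0)$ is continuous in $\eta$ and equals $x^{n-1}$ at $\eta=0$. By (8), it exceeds $rx^{n-1}$ at $\eta=1$ for large $n$. Choose $\eta$ with $W(y_0)=rx^{n-1}$. By (7) and (8), both $\eta$ and $1-\eta$ are bounded away from 0 as $n\to\infty$.

*Best responses.* Ability $x$ earns $prx^{n-1}-c_1=0$ with full effort. Suppose that she produces $y_0-t$ instead. If $t\ge\tau$, she wins only when alone and earns at most $px^{n-1}-c_0=0$.

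If $0<t<\tau$, consider the event that she is boosted and faces exactly one rival, who is not. On this event alone, her probability of winning falls by at least
$$\eta(1-\eta)\Pr(K=1)\,\frac{\min\{t,\tau-d\}}{\tau}\ge\frac{\gamma t}{\tau},$$
where $\gamma>0$ does not depend on $n$, for large $n$. She saves at most $t\max(c'/q_e)$ in cost. Since $p\ge c_0$ and $\tau\to0$, the deviation is unprofitable for large $n$.

Next let $x\le s\le a\le1$. Consider the event that an agent has exactly one rival, that this rival has ability in $(s,a)$, and that neither is boosted. It shows that
$$W(q(a,1))-W(q(s,1))\ge(1-\eta)^2(n-1)x^{n-2}(a-s).$$
The coefficient of $a-s$ tends to infinity, so Lemma 3.1 applies for large $n$. Entry decisions are optimal because the best payoff from contributing is nondecreasing in ability and equals 0 at $x$.

*Error.* A contribution can win in error only if it is boosted and has a rival. By (7),
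$$\varepsilon\le n\int_x^1\eta\big[W^1(q(a,1))-x^{n-1}\big]\,da\le\lambda\big[(r-1)x^{n-1}+d/\tau\big].\qquad\square$$

## 5 Approximate Implementation

When $r>r^*$, noise cannot implement the optimal outcome, but one might hope that it comes closer than perfect ranking does. We show that in the worst case over objectives, with many agents, it does not. In this section $\rho_0=0$, so $r=c_1/c_0$, and objectives are nonnegative. We begin with what perfect ranking achieves.

**Theorem 5.1.** *Let $(q,c)$ be regular and satisfy single crossing, with $\kappa<1$. For every $V\ge0$, the supremum of $E[V]$ over prizes $p$ and symmetric equilibria of $\mathcal M_B(p,0)$ under perfect ranking is at least*
$$r_\kappa^{-n/(n-1)}\,\mathrm{OPT}(V).$$

*Proof.* Fix $x\in(0,1)$ and put $z=xr_\kappa^{-1/(n-1)}$. By Theorem 3.2, perfect ranking has a $(z,x)$-equilibrium.

Let $\bar V_m$ be the expected value of $V$ under $\sigma_x$ given that $N=m$. Counting only the outcomes in which no ability lies in $[z,x]$, the equilibrium has value at least
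$$\sum_m\binom nm z^{n-m}(1-x)^m\bar V_m\ge\Big(\frac zx\Big)^n\sum_m\binom nm x^{n-m}(1-x)^m\bar V_m .$$
The last sum is the value of $\sigma_x$. This value is continuous in $x\in[0,1]$, so its supremum over $(0,1)$ is $\mathrm{OPT}(V)$. □

The matching example is a designer who wants a single excellent answer. The bound allows asymmetric and mixed equilibria and needs no regularity.

**Theorem 5.2.** *For every $(q,c)$, every $n$ and every $\eta>0$, there is an objective $V\ge0$ with $\mathrm{OPT}(V)>0$ such that every equilibrium of every rank-order mechanism, with any ranking, satisfies*
$$E[V]\le(1+\eta)\max\Big\{\frac1r,\frac1n\Big\}\,\mathrm{OPT}(V).$$

*Proof.* For small $\delta>0$, let $\bar y=\max\{q(1-\delta,1),\,q(1,1-\delta)\}<q(1,1)$. A quality above $\bar y$ requires both ability and effort above $1-\delta$. Let $V=(q^1-\bar y)^+$ if there is exactly one contribution, and $V=0$ otherwise. Put $\mu=E[(q(a,1)-\bar y)^+]>0$. The strategy $\sigma_{1-\delta}$ shows that
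$$\mathrm{OPT}(V)\ge n\mu(1-\delta)^{n-1}.$$

Fix an equilibrium. Let $P_i$ be the probability that no rival of $i$ contributes. Let $\mu_i\le\mu$ be the expectation of $(q_i-\bar y)^+$, counted as 0 when $i$ stays out. By independence, $E[V]=\sum_iP_i\mu_i$.

If some agent contributes with probability 1, then $P_j=0$ for every other agent $j$, and $E[V]\le\mu$.

Otherwise every agent stays out with positive probability. Contributing with zero effort would earn at least $p_1P_i$ points, so $p_1P_i\le c_0$ for all $i$. If $E[V]>0$, some agent chooses effort above $1-\delta$ with positive probability, which requires $p_1\ge c(1-\delta)$. Hence $E[V]\le n\mu\,c_0/c(1-\delta)$.

Taking $\delta$ small enough gives the result. □

For fixed $(q,c)$ satisfying the hypotheses of Theorem 5.1, the factors in the two theorems both tend to $c_0/c_1$ as $n\to\infty$. Noise can close the whole gap for a particular objective, as Corollary 3.1 shows. It does not improve the limiting guarantee over all objectives.

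## 6 Discussion

Our results hold the reward for rating fixed. Raising it makes contributing more expensive at every effort level, and so drives both $r-1$ and $\kappa$ to zero. For fixed $n$, $x$ and regular $(q,c)$, Corollary 3.1 then shows that a large enough rating reward always permits implementation, with $\varepsilon^*=\Theta(\rho^{-2})$. Under the hazard rate condition, additive rules need error $\Omega(\rho^{-1})$. Points and ranking errors are thus substitutes, at a rate that depends on the form of the noise.

The lower bounds rely on two features of the mechanisms in [11]: rewards are nonnegative, and a lone contributor receives the top prize. They do not apply to a site that charges for entry, makes prizes depend on the number of contributors, or withholds the prize below a quality standard as in [5, 7]. Our constructions use cardinal qualities, as additive noise does, and they provide an equilibrium without asserting that it is unique.

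Two gaps remain. For small $n$, we do not determine what is possible when $r\le r^*\le r_\kappa$ or when $\kappa\ge1$. For additive noise, we determine the least error only within a factor of two.

## References

[1] K. C. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 1991.

[2] Y.-K. Che and I. Gale. Caps on political lobbying. *American Economic Review*, 1998.

[3] T. Cowen and A. Glazer. More monitoring can induce less effort. *Journal of Economic Behavior and Organization*, 1996.

[4] M. Drugov and D. Ryvkin. How noise affects effort in tournaments. *Journal of Economic Theory*, 2020.

[5] M. Drugov, D. Ryvkin, and J. Zhang. Tournaments with a standard. arXiv:2412.01139, 2024.

[6] P. Dubey and J. Geanakoplos. Grading exams: 100, 99, 98, … or A, B, C? *Games and Economic Behavior*, 2010.

[7] D. Easley and A. Ghosh. Incentives, gamification, and game theory: An economic approach to badge design. *ACM EC*, 2013.

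[8] Q. Fu, Q. Jiao, and J. Lu. Contests with endogenous entry. *International Journal of Game Theory*, 2015.

[9] A. Gavious, B. Moldovanu, and A. Sela. Bid costs and endogenous bid caps. *RAND Journal of Economics*, 2002.

[10] A. Kleiner, B. Moldovanu, and P. Strack. Extreme points and majorization: Economic applications. *Econometrica*, 2021.

[11] A. Ghosh and P. Hummel. Implementing optimal outcomes in social computing: A game-theoretic approach. arXiv:1202.3480, 2012.

[12] A. Ghosh and R. Kleinberg. Behavioral mechanism design: Optimal contests for simple agents. arXiv:1406.1790, 2014.

[13] A. Ghosh and R. P. McAfee. Crowdsourcing with endogenous entry. *WWW*, 2012.

[14] I. Letina, S. Liu, and N. Netzer. Optimal contest design: Tuning the heat. *Journal of Economic Theory*, 2023.

[15] Y. Li and X. Qiu. Allocating resources under strategic misrepresentation. arXiv:2603.04173, 2026.

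[16] B. Moldovanu and A. Sela. The optimal allocation of prizes in contests. *American Economic Review*, 2001.

[17] J. Morgan, J. Tumlinson, and F. Várdy. The limits of meritocracy. *Journal of Economic Theory*, 2022.

[18] M. Whitmeyer. Labels. arXiv:2606.26064, 2026.
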